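# A Short Proof of the Optimal Error Rate in Joint Latent Space Models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Joint latent space models explain the links of a network and the variables recorded at its nodes by one set of latent positions. Zhang, Xu & Zhu (2022) showed that a weighted likelihood estimator attains the optimal error rate in such a model. Results of this kind are usually derived from a spectral norm theorem for random matrices, a packing construction and Fano's inequality. In this paper, we give a self-contained proof that uses none of these. For the upper bound, we add the columns of the noise matrix one at a time and control each step by one application of Chebyshev's inequality. For the lower bound, we perturb only the degree parameters and apply the Cauchy–Schwarz inequality. All constants are explicit, and the lower bound holds with probability tending to one. We also show that the constant in the upper bound must depend on the noise level of the node variables.

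*Some key words*: Barrier method; latent space models; minimax rate; spectral norm

## 1. INTRODUCTION

Latent space models describe a network by giving each node an unobserved position (Hoff et al., 2002; Ma et al., 2020). Zhang et al. (2022) let the same positions drive a generalized linear factor model for high-dimensional node variables. Their main result, Theorem 1, bounds the expected error of a joint estimator and shows that no estimator has a better rate. Closely related pairs of bounds are known for factor models without a network (Chen et al., 2020; Chen & Li, 2022).

In upper bounds of this type, convexity and low rank quickly reduce the problem to the spectral norm of a noise matrix, and that norm holds the difficulty. A covering argument bounds it for sub-Gaussian noise, which excludes Poisson counts. For general exponential families one appeals to Latała (2005), or to Bandeira & van Handel (2016) as Chen & Li (2022) do. The shorter route to Latała's inequality in van Handel (2017, §4.1) still rests on the comparison of Gaussian processes. A more elementary tool is the barrier method of Batson et al. (2012). Srivastava & Vershynin (2013) randomized it, but their result needs more than four moments for product distributions. Chafaï & Tikhomirov (2018) reached four moments for identically distributed entries, through a longer, asymptotically sharp analysis. The matching lower bounds are commonly obtained by constructing a well-separated set of low-rank matrices and applying Fano's inequality, as in Davenport et al. (2014).

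This paper simplifies both halves. For the upper bound, we prove the required spectral inequality directly, in half a page and from fourth moments alone. The potential function and its rank-one update are those of Batson et al. (2012) and Srivastava & Vershynin (2013). The step that we believe to be new is to bound the tail of each update by Chebyshev's inequality. The variance that appears is controlled by the derivative of the potential, so the tail can be integrated at once. No net, truncation, symmetrization or Gaussian comparison is needed, and continuous, binary and count variables are treated together.

For the lower bound, we use the fact that the degree parameters enter the model linearly and already force the optimal rate. We combine this with two known devices: a second-moment change of measure (Tsybakov, 2009, Theorem 2.6; Venkataramanan & Johnson, 2018), and counting the points in a ball in place of constructing a packing (Duchi & Wainwright, 2013; Chen et al., 2016). None of the results cited in this section is assumed in our proofs. We did not have access to the supplement of Zhang et al. (2022), so our comparisons refer to the arguments described above.

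## 2. MODEL AND METHOD

### 2.1. *Joint Latent Space Model*

We first fix notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the trace inner product is $\langle\cdot,\cdot\rangle$, and $1_n$ is the vector of $n$ ones.

The data are a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ and, independently of it, a matrix $Y\in\mathbb R^{n\times q}$ of node variables. Their distribution is indexed by $\Theta=[\Theta^A,\Theta^Y]$, where
$$
\Theta^A=\alpha1_n^T+1_n\alpha^T+ZZ^T,\qquad \Theta^Y=1_n\gamma^T+ZB, \tag{1}
$$
with $\alpha\in\mathbb R^n$, $\gamma\in\mathbb R^q$, $Z\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{k\times q}$.

The links $A_{ii'}$, $i<i'$, are independent Bernoulli variables with means $f_A'(\Theta^A_{ii'})$, where $f_A(v)=\log(1+e^v)$. The diagonal of $A$ may be zero or may follow the same model; the proofs cover both conventions.

The $Y_{ij}$ are independent, with densities
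$$
\exp\big[\{y\,\Theta^Y_{ij}-f_Y(\Theta^Y_{ij})\}/\phi\big] \tag{2}
$$
relative to a fixed measure, so that $\mathbb EY_{ij}=f_Y'(\Theta^Y_{ij})$. Zhang et al. (2022) specify two cases. The Gaussian model has $f_Y(v)=v^2/2$ and $\phi=\sigma^2$. The binary model has $f_Y=f_A$ and $\phi=1$.

### 2.2. *Estimation*

For a weight $\lambda>0$, the fitting criterion is
$$
L(\Theta)=\sum_{i,i'}\{f_A(\Theta^A_{ii'})-A_{ii'}\Theta^A_{ii'}\}+\lambda\sum_{i,j}\{f_Y(\Theta^Y_{ij})-Y_{ij}\Theta^Y_{ij}\}.
$$
It is minimized over the feasible set defined in the next section.

## 3. THEORETICAL RESULTS

This section states the two error bounds and then examines their constants. The true parameter $\Theta^*$ has the form (1), with centred latent positions, and satisfies the following conditions for some $M_1,M_2>0$.

*Assumption* 1. Every entry of $\Theta^{*A}$ lies in $(-M_1,M_1)$.

*Assumption* 2. Every entry of $\Theta^{*Y}$ lies in $(-M_2,M_2)$.

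The family (2) is understood to be defined throughout $(-M_2,M_2)$, so the $Y_{ij}$ have finite moments of all orders. Let $\mathcal F$ be the set of matrices (1) that have $1_n^TZ=0$ and obey these entrywise bounds, and let $\widehat\Theta$ minimize $L$ over $\mathcal F$. We use only that $\widehat\Theta\in\mathcal F$ and $L(\widehat\Theta)\le L(\Theta^*)$. Define
$$
\mu=\min\Big\{\inf_{|v|<M_1}f_A''(v),\ \lambda\inf_{|v|<M_2}f_Y''(v)\Big\},\qquad 
\nu=\max_{i,j}\{\mathbb E(Y_{ij}-\mathbb EY_{ij})^4\}^{1/4}.
$$
The following is Theorem 1 of Zhang et al. (2022), with explicit constants.

**THEOREM 1.** *Let Assumptions* 1 *and* 2 *hold, and put $\kappa=18\max(\nu,1)$. For all values of $n,q,k,\lambda,M_1$ and $M_2$,*
$$
\frac{\mathbb E\|\widehat\Theta-\Theta^*\|_F}{\{n(n+q)\}^{1/2}}\le\frac{\kappa\max(\lambda,1)(2k+2)^{1/2}}{\mu}\cdot\frac1{n^{1/2}}. \tag{3}
$$
*In the other direction, suppose that $q\le Cn$ and $n>1/(4M_1^2)$, and put $\epsilon_1=\{32(1+C)\}^{-1/2}$. For every estimator $\overline\Theta$ there is a $\Theta^0\in\mathcal F$ such that*
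$$
P_{\Theta^0}\left(\frac{\|\overline\Theta-\Theta^0\|_F}{\{n(n+q)\}^{1/2}}\ge\frac{\epsilon_1}{n^{1/2}}\right)\ge1-e^{-n/32}. \tag{4}
$$
*The right-hand side of* (4) *exceeds $1/2$ when $n\ge23$.*

Section A of the Supplementary Material below contains the whole proof. The original statement has $2k+3$ in place of $2k+2$ in (3), and probability $1/2$ in (4).

In the binary model $\nu\le1$, so $\kappa=18$. In the Gaussian model $\nu=3^{1/4}\sigma$, so $\kappa\le24\max(\sigma,1)$. In both models $\kappa$ is therefore free of $n,q,k,\lambda,M_1$ and $M_2$, all of which may vary together.

Zhang et al. (2022) call $\kappa$ absolute, which requires the noise level to be regarded as fixed. The next result shows that the dependence on $\sigma$ cannot be removed. It also extends the lower bound to large $q$.

**PROPOSITION 1.** *Let $b=\sigma$ in the Gaussian model and $b=2$ in the binary model, and suppose that $n>b^2/(16M_2^2)$. For every estimator $\overline\Theta$ there is a $\Theta^0\in\mathcal F$ such that*
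$$
P_{\Theta^0}\big(\|\overline\Theta-\Theta^0\|_F\ge bq^{1/2}/8\big)\ge1-e^{-q/32}.
$$

The proof is in Section B. In the Gaussian model, fix $k,\lambda,M_1,M_2$ and take $q=n$ large. For some true parameter the left-hand side of (3) is then at least $\sigma/(23n^{1/2})$, while $\mu$ does not involve $\sigma$. Hence $\kappa$ must grow linearly in $\sigma$, as ours does.

Next, use (4) when $q\le n$ and Proposition 1 when $q>n$. This shows that the rate $n^{-1/2}$ is optimal in both models without the condition $q=O(n)$.

*Remark* 1. The proof of (4) perturbs $\alpha$ around $\Theta=0$. It applies unchanged around any $\Theta\in\mathcal F$ with $\max|\Theta^A_{ii'}|+1/(2n^{1/2})<M_1$. The lower bound thus holds at nondegenerate latent positions, and even when $Z$, $B$ and $\gamma$ are known.

## 4. DISCUSSION

The proof of (3) uses the distribution of $Y$ only through independence, means and fourth moments. It therefore allows columns of different types, with $\mu$ taken as the smallest weighted curvature. For a family whose fourth central moment is unbounded in the natural parameter, such as the Poisson, our $\kappa$ is bounded for fixed $M_2$ but can grow with $M_2$. We do not prove a constant free of $M_2$ in that case. The one-step analysis in Theorem 2 of Zhang et al. (2022) is a separate result and is not treated here.

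## SUPPLEMENTARY MATERIAL

## A. PROOF OF THEOREM 1

### A.1. *Upper Bound*

**LEMMA 1.** *If $X\in\mathbb R^{n\times p}$ has independent entries with mean zero and fourth moments at most one, then $\mathbb E\|X\|^2\le4n+12p$.*

*Proof.* Let $S$ be a symmetric $n\times n$ matrix. To the right of its largest eigenvalue, the function $v\mapsto\operatorname{tr}(vI-S)^{-1}$ decreases from $\infty$ to $0$. Let $u(S)$ be the point there at which it equals $1/4$. We claim that, for fixed $S$ and any column $x$ of $X$,
$$
\mathbb E\,u(S+xx^T)\le u(S)+12. \tag{S1}
$$
Since $u(0)=4n$ and $\|X\|^2\le u(XX^T)$, the lemma follows by adding the $p$ columns in turn, conditioning each time on the earlier ones.

For $t\ge0$ put $R_t=[\{u(S)+t\}I-S]^{-1}$. The function $\operatorname{tr}R_t$ falls from $1/4$ to $0$ with derivative $-\|R_t\|_F^2$, and $\|R_t\|_F$ is decreasing. Hence
$$
\operatorname{tr}R_t+t\|R_t\|_F^2\le\frac14,\qquad\int_0^\infty\|R_t\|_F^2\,dt=\frac14. \tag{S2}
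$$

Fix $t\ge4$, write $R=R_t$, and set $Q=R+R^2/(t\|R\|_F^2)$. Suppose that $x^TQx<1$. Then $x^TRx<1$, so $R^{-1}-xx^T$ is positive definite, and the Sherman–Morrison formula gives
$$
\operatorname{tr}(R^{-1}-xx^T)^{-1}=\operatorname{tr}R+\frac{x^TR^2x}{1-x^TRx}\le\operatorname{tr}R+t\|R\|_F^2\le\frac14 .
$$
Thus $x^TQx<1$ implies $u(S+xx^T)\le u(S)+t$.

The coordinates of $x$ are independent and centred, with $\mathbb Ex_i^2\le(\mathbb Ex_i^4)^{1/2}\le1$. Therefore $\mathbb Ex^TQx\le\operatorname{tr}Q=\operatorname{tr}R+1/t\le1/2$, and
$$
\operatorname{var}(x^TQx)=\sum_iQ_{ii}^2\operatorname{var}(x_i^2)+4\sum_{i<j}Q_{ij}^2\,\mathbb Ex_i^2\,\mathbb Ex_j^2\le2\|Q\|_F^2\le4(\|R\|_F^2+t^{-2}),
$$
where the last step uses $\|R^2\|_F\le\|R\|_F^2$. By Chebyshev's inequality,
$$
P\{u(S+xx^T)-u(S)>t\}\le P(x^TQx\ge1)\le16(\|R_t\|_F^2+t^{-2})\qquad(t\ge4).
$$
Integrating over $t$ and using (S2), the expected increment is at most $4+16(1/4+1/4)=12$. This is (S1). $\square$

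*Proof of* (3). The reduction to a spectral norm is the standard one for low-rank likelihood problems. Put $\Delta=\widehat\Theta-\Theta^*$ and
$$
W=-\nabla L(\Theta^*)=\big[A-f_A'(\Theta^{*A}),\ \lambda(Y-\mathbb EY)\big].
$$
By (1), the columns of $\Delta$ lie in the span of $1_n$, $\widehat\alpha-\alpha^*$ and the columns of $\widehat Z$ and $Z^*$. So $\Delta$ has rank at most $2k+2$, and its singular values sum to at most $(2k+2)^{1/2}\|\Delta\|_F$.

On the segment from $\Theta^*$ to $\widehat\Theta$, the Hessian of $L$ is diagonal with entries at least $\mu$. Since $L(\widehat\Theta)\le L(\Theta^*)$, Taylor's theorem gives
$$
\frac\mu2\|\Delta\|_F^2\le\langle W,\Delta\rangle\le(2k+2)^{1/2}\|W\|\,\|\Delta\|_F. \tag{S3}
$$

Write the first block of $W$ as $U+U^T+D$, with $U$ strictly upper triangular and $D$ diagonal. All entries of this block lie in $[-1,1]$. Let $X=[U,\lambda(Y-\mathbb EY)]$, so that
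$$
\|W\|\le\|X\|+\|U\|+\|D\|\le2\|X\|+1.
$$
With $\tau=\max(\lambda,1)\max(\nu,1)$, Lemma 1 applies to $X/\tau$ and yields $\mathbb E\|X\|\le4\tau(n+q)^{1/2}$. Hence $\mathbb E\|W\|\le9\tau(n+q)^{1/2}$, and (S3) gives
$$
\mathbb E\|\Delta\|_F\le18\tau(2k+2)^{1/2}(n+q)^{1/2}/\mu ,
$$
which is (3). $\square$

### A.2. *Lower Bound*

Let $H(s,s')$ be the number of coordinates in which $s,s'\in\{-1,1\}^d$ differ.

**LEMMA 2.** *Let the parameters $\Theta_s$, $s\in\{-1,1\}^d$, satisfy $\|\Theta_s-\Theta_{s'}\|_F^2\ge\rho^2H(s,s')$ for some $\rho>0$. Suppose that their distributions $P_s$ have densities $\Lambda_s$ relative to a distribution $P_0$, with $\mathbb E_0\Lambda_s^2\le e^{d/16}$. Then for every estimator $\overline\Theta$ there is an $s$ such that*
$$
P_s\big(\|\overline\Theta-\Theta_s\|_F<\rho d^{1/2}/4\big)\le e^{-d/32}.
$$

*Proof.* Call this event $G_s$. If $G_s$ and $G_{s'}$ both occur, the triangle inequality gives $H(s,s')<d/4$. For any data, the fraction of the $2^d$ events that occur is therefore at most
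$$
2^{-d}\sum_{j\le d/4}\binom dj\le2^{-d}\sum_{j=0}^d\binom dj3^{d/4-j}=(2\cdot3^{-3/4})^d\le e^{-d/8}.
$$
By the Cauchy–Schwarz inequality, applied jointly over $s$ and the data,
$$
2^{-d}\sum_sP_s(G_s)=2^{-d}\sum_s\mathbb E_0(\Lambda_s1_{G_s})\le(e^{d/16}e^{-d/8})^{1/2}=e^{-d/32}.\qquad\square
$$

To check the condition on $\Lambda_s$, take one observation of the form (2) with cumulant function $f$, and shift its parameter from $\theta$ to $\theta+a$. Direct integration shows that, under $\theta$, the likelihood ratio has second moment
$$
\exp\big[\{f(\theta+2a)-2f(\theta+a)+f(\theta)\}/\phi\big]\le\exp(a^2\sup f''/\phi). \tag{S4}
$$
These second moments multiply over independent observations.

*Proof of* (4). Let $\delta=1/(4n^{1/2})$. For $s\in\{-1,1\}^n$, take $\alpha=\delta s$ and set $Z$, $B$ and $\gamma$ to zero, so that
$$
\Theta_s=[\delta(s1_n^T+1_ns^T),\,0].
$$
The entries are at most $2\delta<M_1$ in absolute value, so $\Theta_s\in\mathcal F$. The identity $\|w1_n^T+1_nw^T\|_F^2=2n\|w\|^2+2(1_n^Tw)^2$ gives
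$$
\|\Theta_s-\Theta_{s'}\|_F^2\ge8n\delta^2H(s,s')=H(s,s')/2.
$$

Let $P_0$ correspond to $\Theta=0$. Passing to $P_s$ leaves the distribution of $Y$ unchanged and shifts the parameters of at most $n^2$ independent links, each by at most $2\delta$. Since $f_A''\le1/4$, (S4) gives $\mathbb E_0\Lambda_s^2\le\exp(n^2\delta^2)=e^{n/16}$.

Apply Lemma 2 with $d=n$ and $\rho^2=1/2$. For some $s$, with $P_s$-probability at least $1-e^{-n/32}$,
$$
\|\overline\Theta-\Theta_s\|_F\ge(n/32)^{1/2}\ge\epsilon_1(n+q)^{1/2}.
$$
This is (4) with $\Theta^0=\Theta_s$. $\square$

## B. PROOF OF PROPOSITION 1

Keep $\delta$ and $P_0$ as above. For $s\in\{-1,1\}^q$, let $\Theta_s=[0,\,b\delta1_ns^T]$, which lies in $\mathcal F$ because $b\delta<M_2$. Then $\|\Theta_s-\Theta_{s'}\|_F^2=b^2H(s,s')/4$. In both models $\sup f_Y''/\phi=b^{-2}$, so (S4) gives $\mathbb E_0\Lambda_s^2\le\exp(nq\delta^2)=e^{q/16}$. The result follows from Lemma 2 with $d=q$ and $\rho=b/2$. $\square$
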